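\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Change of Measure Inequalities without Convex Duality,\\
with an Application to PAC-Bayesian Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove all the change of measure inequalities of Ohnishi and Honorio, with their
constants, from $\log x\le x-1$. The proof computes no convex conjugate, takes no
derivative and solves no optimization problem. The same inequality gives one short
proof of their PAC-Bayesian bounds for bounded, sub-Gaussian and sub-exponential
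losses when $\alpha/(\alpha-1)\le\log(4/\delta)$. We show that such a restriction is
necessary, and that their bounded-variance and Monte Carlo applications are false as
stated.
\end{abstract}

\section{Introduction}

PAC-Bayesian theory, which began with \cite{STW,McA}, controls the risk of a randomized
predictor uniformly over posteriors. The uniformity comes from a \emph{change of measure
inequality}, which bounds a mean under $Q$ by a divergence from $P$ and a moment under
$P$. After the Donsker--Varadhan inequality for the KL-divergence, versions for the
$\chi^2$, R\'enyi and $\alpha$-divergences were used in \cite{HJ,BGLR,AG}. Ohnishi and
Honorio \cite{OH} treated the subject systematically. Their main result is a general
inequality for $f$-divergences (their Theorem~1) together with fourteen explicit
inequalities (their Table~1). We follow the statements and numbering of their arXiv
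version.

The existing derivations rest on convex duality. In \cite{OH}, variational
representations are imported from \cite{NWJ,RRGP} and specialized through two Lagrangian
calculations and five conjugate calculations. The simplest treatment we know for general
test functions is that of Picard-Weibel and Guedj \cite{PG}. They integrate the
Fenchel--Young inequality with a free shift, as in \cite{BT}, and a free scale. To reach
an explicit bound, one then computes the conjugate of the generator and chooses the
parameters. Liu, Fan and G\"und\"uz \cite{LFG} replace duality by data processing, but
their change of measure inequalities concern indicators of events.

This note contributes the following.
\begin{itemize}
\item We prove the main result of \cite{OH} in full, with no conjugate or optimization
step. Each explicit inequality is the expectation of a one-line bound on a product.
\item We replace the three arguments of \cite{OH} for light-tailed losses, which share a
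gap, by a single moment estimate. It gives the stated constants in a range that contains
all $\alpha\ge2$ and $\delta\le1/2$.
\item We give counterexamples showing that the applications in \cite{OH} cannot be proved
in the generality in which they are stated.
\end{itemize}

\section{Change of Measure Inequalities}

Let $Q\ll P$ be probability measures on $\mathcal H$, let $r=dQ/dP$, and let
$\phi:\mathcal H\to\R$ be measurable. Throughout, $\alpha>1$, $q=\alpha/(\alpha-1)$,
$x_+=\max(x,0)$ and $\|g\|_s=\E_P[|g|^s]^{1/s}$. The mean $\mu=\E_P[\phi]$ is assumed
finite wherever it appears. Other expectations may be infinite. An inequality is asserted
whenever both sides are defined, with $0\cdot\infty=0$.

\begin{definition}[$f$-divergences]\label{def}
For a convex $f:[0,\infty)\to(-\infty,\infty]$ with $f(1)=0$, put
$D_f=D_f(Q\|P)=\E_P[f(r)]$ and $f^*(y)=\sup_{x\ge0}(xy-f(x))$. Since $\E_P[r]=1$, the
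divergences of interest can be written as
\begin{align*}
KL&=\E_P[r\log r], & TV&=\tfrac12\E_P|r-1|=\E_P[(1-r)_+],\\
\chi^2&=\E_P[(r-1)^2], & H^2&=\E_P[(\sqrt r-1)^2]=2-2\E_P[\sqrt r],\\
D_\alpha&=\frac{\E_P[r^\alpha]-1}{\alpha(\alpha-1)}, &
\overline{\chi^2}&=\E_P[(1-r)^2/r]=\E_P[1/r]-1,\\
\widetilde D_\alpha&=\E_P[|r-1|^\alpha], & \overline{KL}&=-\E_P[\log r].
\end{align*}
\end{definition}

\begin{theorem}[The change of measure inequalities of \cite{OH}]\label{main}
Let $\Delta(P)$ be the set of probability densities with respect to $P$. Then
\begin{equation}\label{general}
\E_Q[\phi]\le D_f+\sup_{p\in\Delta(P)}\big\{\E_P[\phi p]-\E_P[f(p)]\big\}
\le D_f+\E_P[f^*(\phi)],
\end{equation}
where the supremum runs over those $p$ for which the difference is defined. Moreover,
every inequality in Table~\ref{tab} holds.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The explicit inequalities and their locations in \cite{OH}.}\label{tab}
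\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
 & \textbf{Type} & \textbf{Inequality} & \textbf{In \cite{OH}}\\
\midrule
(a) & Additive $\alpha$ &
$\E_Q[\phi]\le D_\alpha+\frac1{\alpha(\alpha-1)}+\frac{(\alpha-1)^q}{\alpha}\E_P[\phi_+^q]$
& Lemma 5\\
(b) & Multiplicative &
$\E_Q[\phi]\le(\alpha(\alpha-1)D_\alpha+1)^{1/\alpha}\|\phi\|_q$ & Lemmas 9, 10\\
\midrule
(c) & Pearson $\chi^2$ &
$\E_Q[\phi]\le\chi^2+\mu+\frac14\Var_P[\phi]\le\chi^2+\mu+\frac14\E_P[\phi^2]$
& Lemmas 2, 3\\
(d) & Generalized HCR &
$|\E_Q[\phi]-\mu|\le\widetilde D_\alpha^{1/\alpha}\|\phi-\mu\|_q$ & Lemmas 11, 12\\
\midrule
(e) & Total variation & $\E_Q[\phi]\le TV+\mu$, \ if $0\le\phi\le1$ & Lemma 4\\
(f) & Squared Hellinger &
$\E_Q[\phi]\le H^2+\E_P[\phi/(1-\phi)]$, \ if $\phi<1$ & Lemma 6\\
(g) & Neyman $\chi^2$ &
$\E_Q[\phi]\le\overline{\chi^2}+2-2\E_P[\sqrt{1-\phi}]$, \ if $\phi<1$ & Lemma 8\\
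(h) & Reverse KL &
$\E_Q[\phi]\le\overline{KL}-\E_P[\log(1-\phi)]$, \ if $\phi<1$ & Lemma 7\\
\midrule
(i) & KL &
$\E_Q[\phi]\le KL+\log\E_P[e^\phi]\le KL+\E_P[e^\phi]-1$ & Table 1\\
\bottomrule
\end{tabular}
\end{table}

The proof is in Appendix~\ref{pfmain}. Taking $\alpha=2$ in (b) and (d) gives the
inequality of \cite{HJ} and the Hammersley--Chapman--Robbins (HCR) inequality. Row (a) is
printed in \cite{OH} with $\phi^q$, which presumes $\phi\ge0$. Our form agrees with it in
that case and also covers signed $\phi$.

We should be precise about what is simplified. The general inequality \eqref{general}
holds by the definition of a supremum. This is already observed in \cite{RRGP,PG}, and we
do not improve on that one line. The use of H\"older's inequality in (b) and (d) follows
\cite{BGLR,AG,OH}, and the direct arguments for (c), (e) and (i) are folklore. The gain is
that the whole table is obtained without passing through \eqref{general}. In particular,
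the substitution $u=1-\phi$ turns (e)--(h) into four lower bounds on the same product
$ru$, and shows that (f) and (g) are one inequality with $r$ and $u$ exchanged. These
pointwise bounds are instances of the Fenchel--Young inequality, but they can be checked
at sight without knowing $f^*$. Duality is still the tool for proving that a bound is
optimal, as in \cite{RRGP,PG}, which is not part of Theorem~\ref{main}.

\section{Application to PAC-Bayesian Theory}

Let $S$ consist of $m$ independent pairs $(x_i,y_i)$ with law $D$, and let the prior $P$
on the predictor space $\mathcal H$ be independent of $S$. Assume that $\ell(h(x),y)$ is
jointly measurable in $(h,x,y)$, and put
\[
R_D(h)=\E_{(x,y)\sim D}[\ell(h(x),y)],\qquad R_S(h)=\frac1m\sum_{i=1}^m\ell(h(x_i),y_i).
\]
The Gibbs risks $R_D(G_Q)$ and $R_S(G_Q)$ are their means under $Q$, assumed finite. Fix
$\delta\in(0,1)$. Each PAC-Bayesian proposition of \cite{OH} asserts, for a constant $K$
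depending on the class of losses, that with probability at least $1-\delta$ all $Q\ll P$
satisfy
\begin{align}
R_D(G_Q)-R_S(G_Q)&\le\sqrt{K\big(\alpha(\alpha-1)D_\alpha+1\big)^{1/\alpha}}
=\sqrt{K\|r\|_\alpha},\label{mult}\\
R_D(G_Q)-R_S(G_Q)&\le\sqrt{\frac1m\Big(D_\alpha+\frac1{\alpha(\alpha-1)}\Big)
+\frac{((\alpha-1)mK)^q}{m\alpha}}.\label{add}
\end{align}

\subsection{Bounded, Sub-Gaussian and Sub-Exponential Loss Functions}

One hypothesis covers the three classes. Suppose that for some $\sigma>0$ and $\beta\ge0$,
\begin{equation}\label{mgf}
\E_{(x,y)\sim D}\big[e^{\lambda(R_D(h)-\ell(h(x),y))}\big]\le e^{\lambda^2\sigma^2/2}
\qquad\text{for all }h\in\mathcal H\text{ and }0\le\lambda<1/\beta.
\end{equation}
Sub-exponential losses satisfy this by definition, and sub-Gaussian losses satisfy it with
$\beta=0$, where $1/0=\infty$. By Hoeffding's lemma \cite{Hoe}, losses in $[0,R]$ satisfy
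it with $\beta=0$ and $\sigma=R/2$.

\begin{proposition}[PAC-Bayesian bounds for light-tailed losses]\label{light}
Assume \eqref{mgf} and $q\le\log(4/\delta)$. Put
\[
L=\log\frac2\delta,\qquad
K=\max\Big\{\frac{2\sigma^2L}{m},\ \Big(\frac{2\beta L}{m}\Big)^2\Big\}.
\]
Then with probability at least $1-\delta$, both \eqref{mult} and \eqref{add} hold for all
$Q\ll P$.
\end{proposition}

These are exactly the constants of Propositions 5--7 in \cite{OH}, with $t=m$ in the last.
Since $\log8>2$, the result covers every $\alpha\ge2$ and $\delta\le1/2$, including the
$\chi^2$ bounds of their Corollaries 3--5. No relation between $\alpha$ and $\delta$ is
imposed in \cite{OH}, but ours is necessary up to a constant factor.

\begin{proposition}[Failure for $\alpha$ close to $1$]\label{range}
Let $\delta\le1/2$ and $q\ge4\log(2/\delta)+1$. There are a sample size $m$ and a learning
problem with losses in some interval $[0,R]$ such that, with probability greater than
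$\delta$, some $Q$ violates both \eqref{mult} and \eqref{add} for
$K=\frac{R^2}{2m}\log\frac2\delta$.
\end{proposition}

\subsection{Loss Functions with Bounded Variance}

Proposition 1 and Corollary 2 of \cite{OH} assert \eqref{mult} and \eqref{add} with
$K=\sigma^2/(m\delta)$ when the loss of every predictor has variance at most $\sigma^2$.
Here no restriction on $\alpha$, $\delta$ or $m$ helps.

\begin{proposition}[Failure under a variance assumption]\label{var}
For every $\alpha>1$, $\delta\in(0,1)$ and $m\ge1$, there are $\sigma>0$ and a learning
problem with loss variances at most $\sigma^2$ such that, with probability one, some $Q$
violates both \eqref{mult} and \eqref{add} for $K=\sigma^2/(m\delta)$.
\end{proposition}

\subsection{Discussion}

The proofs in \cite{OH} bound $(R_D(h)-R_S(h))^2$ with probability $1-\delta$ for each
fixed $h$, and then integrate over $h$. This step is invalid because the exceptional event
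depends on $h$. We integrate first and apply Markov's inequality once, following the
scheme of \cite{BGLR,AG}. The use of a moment whose order is logarithmic in $1/\delta$
also appears in \cite{AG}, for finite classes. What we add is a moment estimate accurate
enough to give the constants of \cite{OH} for all three loss classes at once. KL-based
bounds such as those of \cite{RTS} remain better for large divergences.

Under a variance assumption, the valid bound of \cite{AG} is
$\sigma\sqrt{(\chi^2+1)/(m\delta)}$. The example behind Proposition~\ref{var} shows that
the exponent $1/2$ on $\chi^2+1$ cannot be lowered. The version with exponent $1/4$ has
been restated in later work \cite[Theorem 4]{RRTS}, and we know of no earlier
counterexample to it.

\section{Non-Asymptotic Intervals for Monte Carlo Estimates}

Propositions 2--4 of \cite{OH} give intervals for $\E_Q[\phi]$ centered at
$\bar\phi_n=\frac1n\sum_i\phi(X_i)$, where the $X_i$ are independent with law $P$. They
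fail for $P=Q=N(0,1)$ and $\phi(x)=x$. All divergences then vanish, so the intervals have
width $O(1/n)$. Since $\bar\phi_n\sim N(0,1/n)$, their coverage tends to zero.

The sampling term needs a square root. If $\phi$ is sub-Gaussian under $P$ with variance
proxy $s^2>0$, Chernoff's bound reads $\Pr(|\bar\phi_n-\mu|>t)\le2e^{-nt^2/(2s^2)}$.
Together with (d) and the triangle inequality, it shows that with probability at least
$1-\delta$, for all $Q\ll P$,
\[
|\E_Q[\phi]-\bar\phi_n|\le s\sqrt{\frac{2\log(2/\delta)}{n}}
+\widetilde D_\alpha^{1/\alpha}\|\phi-\mu\|_q .
\]

\appendix
\section{Detailed Proofs}

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

For completeness, we recall how $\log x\le x-1$ gives Young's inequality
\[
|ab|\le M:=|a|^\alpha/\alpha+|b|^q/q.
\]
If $ab\ne0$, apply it to $|a|^\alpha/M$ and $|b|^q/M$ and add with weights $1/\alpha$ and
$1/q$, which gives $\log(|ab|/M)\le0$. Integrating Young's inequality with
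$a=g/\|g\|_\alpha$ and $b=w/\|w\|_q$ gives H\"older's inequality
$\E_P|gw|\le\|g\|_\alpha\|w\|_q$. The latter is trivial if a norm is $0$ or $\infty$.

\begin{proof}
\emph{Inequality \eqref{general}.} We may assume $D_f<\infty$. Then $\E_Q[\phi]-D_f$ is
the term $p=r$ of the supremum. Every term is at most $\E_P[f^*(\phi)]$, because
$\phi p-f(p)\le f^*(\phi)$.

\medskip\noindent
\emph{Rows (a) and (b).} The product $r\phi$ has $P$-mean $\E_Q[\phi]$, so H\"older's
inequality gives (b). Young's inequality for $a$ and $(\alpha-1)b$, divided by $\alpha-1$,
reads
\begin{equation}\label{young}
ab\le\frac{a^\alpha}{\alpha(\alpha-1)}+\frac{((\alpha-1)b)^q}{\alpha}\qquad(a,b\ge0).
\end{equation}
Taking $a=r$ and $b=\phi_+$ and integrating gives (a).

\medskip\noindent
\emph{Rows (c) and (d).} The product $(r-1)(\phi-\mu)$ has $P$-mean $\E_Q[\phi]-\mu$, so
H\"older's inequality gives (d). The bounds $ab\le a^2+b^2/4$ and
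$\Var_P[\phi]\le\E_P[\phi^2]$ give (c).

\medskip\noindent
\emph{Rows (e)--(h).} Put $u=1-\phi$. The product $ru$ has $P$-mean $1-\E_Q[\phi]$. Each
row follows by integrating the corresponding lower bound:
\[
\begin{array}{lll}
\text{(e)}\quad & ru\ge u-(1-r)_+,\qquad & \text{with mean }\ 1-\mu-TV;\\[3pt]
\text{(f)} & ru\ge2\sqrt r-1/u, & \text{with mean }\ 1-H^2-\E_P[\phi/(1-\phi)];\\[3pt]
\text{(g)} & ru\ge2\sqrt u-1/r, &
\text{with mean }\ 2\E_P[\sqrt{1-\phi}]-1-\overline{\chi^2};\\[3pt]
\text{(h)} & ru\ge1+\log r+\log u,\qquad &
\text{with mean }\ 1-\overline{KL}+\E_P[\log(1-\phi)].
\end{array}
\]
The first holds because $0\le u\le1$. The next two are $a+b\ge2\sqrt{ab}$, and the last is
$\log x\le x-1$. Where $r=0$, the lower bounds in (g) and (h) equal $-\infty$.

\medskip\noindent
\emph{Row (i).} We may assume that $c=\log\E_P[e^\phi]$ is finite. Take $x=e^{\phi-c}/r$
in $\log x\le x-1$ and multiply by $r$. This gives
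\[
r\phi\le r\log r+cr+e^{\phi-c}-r,
\]
which also holds where $r=0$. The right side has $P$-mean $KL+c$. Finally,
$c\le\E_P[e^\phi]-1$, again by $\log x\le x-1$.
\end{proof}

\subsection{Proof of Proposition \ref{light}}

\begin{proof}
Put $U(h)=(R_D(h)-R_S(h))/\sqrt K$ and $\lambda=2L/(m\sqrt K)$. The definition of $K$
gives $\lambda\le1/\beta$ and $m\lambda^2\sigma^2/2\le L$. If $\beta>0$, Fatou's lemma
extends \eqref{mgf} to $\lambda=1/\beta$. By independence, for every $h$,
\[
\E_S\big[e^{2LU(h)}\big]\le e^{m\lambda^2\sigma^2/2}\le e^L .
\]
Let $k=\log(4/\delta)$. Apply $x_+\le e^{x-1}$ to $x=LU(h)/k$ and raise to the power $2k$.
Then
\[
\E_S\big[U(h)_+^{2k}\big]\le(k/L)^{2k}e^{L-2k}\le e^{(k-L)^2/L-L}\le2e^{-L}=\delta .
\]
The second inequality is $2\log t\le t-1/t$ (that is, $\log t\le\sinh\log t$) at
$t=k/L\ge1$. The third uses $k-L=\log2\le L$.

By Tonelli's theorem and Markov's inequality, $\E_P[U_+^{2k}]\le1$ with probability at
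least $1-\delta$. This event does not involve $Q$. On it,
$\|U_+^2\|_q\le\|U_+^2\|_k\le1$, since $q\le k$. Jensen's inequality and (b) now give, for
every $Q\ll P$,
\[
\E_Q[U]\le\sqrt{\E_Q[U_+^2]}\le\sqrt{\|r\|_\alpha},
\]
which is \eqref{mult}. By \eqref{young} with $a=\|r\|_\alpha$ and $b=mK$, the right side
of \eqref{mult} is at most that of \eqref{add}.
\end{proof}

\subsection{Proof of Propositions \ref{range} and \ref{var}}

\begin{proof}
In both examples the label is always $0$, the loss is the $0$--$1$ loss,
$\mathcal H=\{h_1,h_2,\dots\}$, and $P$ is uniform on $h_1,\dots,h_N$. The posterior is a
point mass on one of these $N$ predictors, so $\|r\|_\alpha=N^{1/q}$. We first violate
\eqref{mult}.

For Proposition~\ref{range}, choose an integer $m$ with $4\log(2/\delta)<m\le q$, and let
$N=2^m$. Let $x$ be a sequence of independent fair bits, and let $h_j(x)$ be its $j$th
bit. Every $h_j$ has risk $1/2$. With probability $1-(1-1/N)^N>1-1/e>\delta$, some $h_j$
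with $j\le N$ has empirical risk $0$. For the point mass on it, the left side of
\eqref{mult} is $1/2$. Since $N^{1/q}\le2$, the right side is at most
$\sqrt{\log(2/\delta)/m}<1/2$.

For Proposition~\ref{var}, let the input space be $\mathbb N$, let $x$ be uniform on
$\{1,\dots,N\}$, and let $h_j(x)=\mathbf 1\{x\ne j\}$. Every loss has variance at most
$\sigma^2=1/N$. Let $Q$ be the point mass on $h_{x_1}$, where $x_1$ is the first training
input. Its risk is $1-1/N$ and its empirical risk is at most $1-1/m$. Hence
\[
R_D(G_Q)-R_S(G_Q)\ge\frac1m-\frac1N,\qquad\text{whereas}\qquad
\sqrt{K\|r\|_\alpha}=\frac{N^{-1/(2\alpha)}}{\sqrt{m\delta}}.
\]
For large $N$, \eqref{mult} therefore fails on every sample. Also,
$\sigma(\chi^2+1)^\theta=N^{\theta-1/2}\to0$ for every $\theta<1/2$, which justifies the
remark on exponents in the Discussion.

Finally, multiply the loss in either example by $s>0$. This multiplies $R$ and $\sigma$ by
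$s$, and $K$ by $s^2$, so \eqref{mult} still fails. Choose the deterministic value of $s$
for which $((\alpha-1)ms^2K)^q=N^{\alpha/q}$. Then \eqref{young} is an equality at
$a=\|r\|_\alpha$ and $b=ms^2K$. The right sides of \eqref{mult} and \eqref{add} coincide
for the rescaled loss, so \eqref{add} fails as well.
\end{proof}

\end{document}
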